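\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\tO}{\widetilde O}
\newcommand{\p}{\mathtt p}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{An Energy Argument for Quantized Distributed Computation\\ of Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the primal-dual accelerated stochastic gradient method of Krawtschenko, Uribe, Gasnikov and Dvurechensky for decentralized semi-discrete Wasserstein barycenters. We prove its convergence theorem by adding three one-line inequalities and applying Jensen's inequality. The primal objective is bounded by the loss of an energy, and the kinetic part of that energy bounds the constraint residual. The objective bound holds at the originally stated iteration counts. The feasibility bound needs a constant multiple of these counts, and a one-dimensional example shows that it is false without one. The complexity bounds for barycenters follow, with all auxiliary facts proved.
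\end{abstract}

\section{Introduction}

A Wasserstein barycenter (WB) averages probability measures in a way that respects the geometry of the underlying space~\cite{AC}. When the measures are held by the nodes of a network and can only be sampled, computing it costs both samples and messages. Krawtschenko, Uribe, Gasnikov and Dvurechensky~\cite{KUGD} proposed a method in which nodes exchange sparse histograms instead of dense gradients. All their complexity bounds rest on one result, \cite[Theorem~1]{KUGD}: an accelerated stochastic gradient method, run on the dual of a linearly constrained problem, also solves the primal problem.

Their proof has two stages. The first imports Devolder's estimate-sequence inequality~\cite{Dev}, which carries three error sums and requires a coupling condition on the coefficients. The second takes the expectation of the minimum of the estimate function, restricts the minimum to a ball, rewrites the accumulated linear models in primal terms, and applies a saddle-point inequality. We replace both stages by one telescoping sum, in which the primal objective and the residual are present from the start.

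The \textbf{contributions} are as follows.
\begin{itemize}
\item We give a self-contained proof of the convergence theorem in about a page (Appendix~\ref{app:main}). It uses no estimate function, Bregman divergence, localization or strong duality. The noise appears in a single term, whose mean is computed exactly.
\item The proof needs only $L\alpha_k^2\le A_k\beta_{k-1}$ and nondecreasing $\beta_k$. It also removes the leading term $\beta_NR^2/(2A_N)$ from the objective bound of~\cite{KUGD}.
\item We show that the leading constant of our feasibility bound is sharp, so the numerical constants stated in~\cite{KUGD} for feasibility must be enlarged.
\item We deduce the WB bounds for increasing and constant batches. Two powers of the condition number printed in \cite[Theorem~2]{KUGD} are corrected (Remark~\ref{rem:chi}).
\end{itemize}

\textbf{Related works:}
The two-stage analysis already appears in~\cite{DDGUN}. The large-deviation bounds of~\cite{PDUG}, proved under sub-Gaussian noise, retain the coefficient conditions and the error term of~\cite{Dev}. The shortest related stochastic analysis we know is that of Cohen, Diakonikolas and Orecchia \cite[Lemma~3.7]{CDO}, whose noise term agrees with ours. It minimizes a lower model and introduces an auxiliary noise-free iterate. That lemma has constant $\beta_k$ and bounds only the function being minimized, so the second stage would still have to be added.

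Our ingredients have precedents. The energy is a Euclidean form of the Hamiltonian of Diakonikolas and Jordan \cite[Eq.~(2.4), Lemma~2.3]{DJ}, who note that its conservation law is equivalent to that of an approximate duality gap. Deterministic inequalities of the type~\eqref{eq:gap} below are the perturbed Fenchel duality of Gutman and Pe\~na~\cite{GP}. Reading both primal errors from a quadratic penalty is familiar from smoothed-gap methods~\cite{TFC}. Bounding an averaged residual by a dual iterate is standard for dual gradient methods~\cite{NP}, and~\cite{GW} relates auxiliary momentum sequences to dual certificates in general. Our contribution is the direct stochastic argument that these ideas allow for the method of~\cite{KUGD}.

Section~\ref{sec:problem} states the WB problem and Section~\ref{sec:dual} describes its dual. Section~\ref{sec:general} contains the convergence theorem and can be read independently. Section~\ref{sec:wb} applies it to barycenters, and Section~\ref{sec:disc} concludes. The proofs are in the appendices.

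\textbf{Notations:}
Norms are Euclidean, $S_1(n)$ is the probability simplex in $\R^n$, and $e_l$ is the $l$-th coordinate vector. For the graph Laplacian $\bar W$, we write $\lambda_{\max}$ and $\lambda_{\min}^+$ for the largest and the smallest positive eigenvalue, $\chi=\lambda_{\max}/\lambda_{\min}^+$, and $\kappa$ for the number of nonzero entries. The symbol $\tO$ hides logarithms and the dependence on the fixed parameters $\theta$ and $M$ introduced below.

\section{Problem Statement and Results}\label{sec:problem}

Each node $i$ of a connected undirected graph with $m\ge2$ nodes can sample from a probability measure $\mu_i$ on a space $\mathcal Y$. The barycenter has $n$ fixed support points, and $c_l(y)$ is the cost of transport between $y$ and the $l$-th point. As in~\cite{KUGD}, the costs are normalized so that $|c_l|\le1$. For $\gamma>0$ and $p\in S_1(n)$, let
\begin{equation}\label{eq:W}
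\cW_i(p)=\inf\Big\{\E_{Y\sim\mu_i}\sum_{l=1}^n r_l(Y)\big(c_l(Y)+\gamma\ln r_l(Y)\big)\;:\;\E_{Y\sim\mu_i}r(Y)=p\Big\},
\end{equation}
where $r$ ranges over measurable maps $\mathcal Y\to S_1(n)$. This function is finite. It is convex because the objective is convex in $r$ and the constraint is linear. If $\mu_i$ has density $q$, the substitution $\pi_l=qr_l$ shows that it is the regularized distance of~\cite{KUGD} up to an additive constant.

Put $W=\bar W\otimes I_n$. The kernel of $\sqrt W$ consists of the vectors $\p=(p_1,\dots,p_m)$ with equal blocks, so the WB problem is
\begin{equation}\label{eq:wb}
\min\Big\{f(\p)=\frac1m\sum_{i=1}^m\cW_i(p_i)\;:\;\p\in S_1(n)^m,\ \sqrt W\p=0\Big\}.
\end{equation}
Given $\e\in(0,1]$, we use the parameters of~\cite{KUGD}:
\begin{equation}\label{eq:LR}
\gamma=\frac{\e}{4\theta},\qquad L=\frac{m\lambda_{\max}}{\gamma},\qquad R^2=\frac{2n}{m\lambda_{\min}^+}.
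\end{equation}
There $\theta=\ln\Omega$ is the logarithm of a volume; here it can be any positive number. With $f_*$ the optimal value, a random point $\hat\p$ is an \emph{$\e$-solution} if $f(\E\hat\p)-f_*\le\e$ and $\|\sqrt W\,\E\hat\p\|\le\e/R$. Table~\ref{tab} lists the cost of finding one.

\begin{table}[h]
\centering
\caption{Cost of an $\e$-solution over the whole network, up to $\tO(\cdot)$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Increasing batch & Constant batch\\
\midrule
Rounds & $\sqrt{\chi n}/\e$ & $\chi n/\e^2$\\
Samples & $\chi mn/\e^2$ & $\chi mn/\e^2$\\
Arithmetic operations & $\chi n(mn+\kappa)/\e^2$ & $\chi n(mn+\kappa)/\e^2$\\
Bits & $\kappa\min\{\sqrt\chi\,n^{3/2}/\e,\ \chi n/\e^2\}$ & $\kappa\chi n/\e^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Duality and Quantization}\label{sec:dual}

\subsection{The dual of the WB problem}

For $u\in\R^n$ and $y\in\mathcal Y$, define
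\[
Z(u,y)=\sum_{l=1}^n e^{(u_l-c_l(y))/\gamma},\qquad
P_l(u,y)=\frac{e^{(u_l-c_l(y))/\gamma}}{Z(u,y)},\qquad
\psi_i(u)=\gamma\,\E_{Y\sim\mu_i}\ln Z(u,Y).
\]
The dual function of~\eqref{eq:wb} is $\vp(\lambda)=\max_{\p\in S_1(n)^m}\{-\la\lambda,\sqrt W\p\ra-f(\p)\}$. We write $u_1,\dots,u_m\in\R^n$ for the blocks of $-m\sqrt W\lambda$. Parts (a) and (b) of the next lemma are known from~\cite{DDGUN}, and a discrete counterpart of (c) is in~\cite{Kro}. We prove all three.

\begin{lemma}\label{lem:dual}
\textup{(a)} We have $\vp(\lambda)=\frac1m\sum_i\psi_i(u_i)$, and the maximum is attained at $p_i=\nabla\psi_i(u_i)=\E_{Y\sim\mu_i}P(u_i,Y)$.
\textup{(b)} The gradient of $\vp$ is $L$-Lipschitz.
\textup{(c)} The function $\vp$ has a minimizer of norm at most $R$.
\end{lemma}

\subsection{Quantized gradients}

In the scheme of~\cite{KUGD}, node $i$ draws independent samples $Y_1,\dots,Y_M$ from $\mu_i$ and forms $\tilde p_i$. It then draws independent indices $l_1,\dots,l_M$ from the distribution $\tilde p_i$ and forms their histogram $h_i$:
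\begin{equation}\label{eq:quant}
\tilde p_i=\frac1M\sum_{j=1}^M P(u_i,Y_j),\qquad h_i=\frac1M\sum_{j=1}^M e_{l_j}.
\end{equation}

\begin{lemma}\label{lem:var}
Let $g=-\sqrt W(h_1,\dots,h_m)$. Then $\E\tilde p_i=\nabla\psi_i(u_i)$, $\E g=\nabla\vp(\lambda)$, and $\E\|g-\nabla\vp(\lambda)\|^2\le2m\lambda_{\max}/M$.
\end{lemma}

\section{The General Primal-Dual Accelerated Stochastic Method}\label{sec:general}

Let $f$ be a closed convex function on a closed convex subset $Q$ of a finite-dimensional space. Consider the problem, its Lagrangian and its dual function:
\begin{equation}\label{eq:primal}
f_*=\min\{f(x):x\in Q,\ Ax=b\},\quad
\cL(x,\lambda)=\la\lambda,b-Ax\ra-f(x),\quad
\vp(\lambda)=\max_{x\in Q}\cL(x,\lambda).
\end{equation}
At step $k$, an oracle queried at $\lambda_k$ returns an integrable primal point $\tilde x_k$ and a gradient estimate $g_k$. We write $\E_k$ for expectation conditional on all earlier calls.

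\begin{assumptions}\label{ass}
The gradient of $\vp$ is $L$-Lipschitz, and $\vp$ has a minimizer $\lambda^*$ with $\|\lambda^*\|\le R$, where $L,R>0$. The point $x_k:=\E_k\tilde x_k$ maximizes $\cL(\cdot,\lambda_k)$ over $Q$, and
\[
\E_kg_k=\nabla\vp(\lambda_k),\qquad \E_k\|g_k-\nabla\vp(\lambda_k)\|^2\le\sigma_k^2.
\]
\end{assumptions}

This covers the oracle of~\cite{KUGD}. There the conjugate of $f$ on $Q$ is represented as $f^*=\E F^*(\cdot,\xi)$, with $F^*(\cdot,\xi)$ convex and smooth, and $\tilde x_k=\nabla F^*(u,\xi_k)$ at $u=-A^T\lambda_k$.\footnote{The representation must be read as an identity of functions. If it were required only on the range of $A^T$, one could shift all $\tilde x_k$ by a vector of $\ker A$ without changing any dual quantity.} Averaging the inequality $F^*(u',\xi_k)\ge F^*(u,\xi_k)+\la u'-u,\tilde x_k\ra$ gives $x_k\in\partial f^*(u)$. For closed convex $f$, this says that $x_k$ maximizes $\la u,x\ra-f(x)$ over $Q$ \cite[Theorem~23.5]{Roc}.

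\begin{algorithm}[h]
\caption{The primal-dual accelerated stochastic gradient method of~\cite{KUGD}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Positive numbers $\alpha_k,\beta_k$, with $A_k=\alpha_0+\dots+\alpha_k$.
\STATE Set $\lambda_0=\eta_0=0$, query the oracle at $\lambda_0$, and set $s_0=\alpha_0g_0$.
\FOR{$k=1,\dots,N$}
\STATE Set $z_{k-1}=-s_{k-1}/\beta_{k-1}$ and $\lambda_k=(A_{k-1}\eta_{k-1}+\alpha_kz_{k-1})/A_k$.
\STATE Query the oracle at $\lambda_k$.
\STATE Set $s_k=s_{k-1}+\alpha_kg_k$ and $\eta_k=\lambda_k-\alpha_k^2g_k/(A_k\beta_{k-1})$.
\ENDFOR
\ENSURE $\hat x_N=A_N^{-1}\sum_{k=0}^N\alpha_k\tilde x_k$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is Algorithm~1 of~\cite{KUGD} after substituting for its intermediate point $\zeta_k=z_{k-1}-\alpha_kg_k/\beta_{k-1}$. That paper considers two regimes and states the iteration counts $N_A$ and $N_B$ for them.\footnote{Where the listings in~\cite{KUGD} differ from the method analyzed in its appendix, we follow the appendix. In particular $A_k=\sum_{j\le k}\alpha_j$, which is $(k+1)(k+2)/4$ in Case A.}

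\smallskip\noindent\textbf{Case A.} The variances satisfy $\sigma_k^2\le\e L\alpha_k/A_k$, and
\[
\alpha_k=\frac{k+1}2,\qquad\beta_k=2L,\qquad N_A=\sqrt{\frac{8LR^2}{\e}}.
\]
\textbf{Case B.} The variance bound is a constant $\sigma^2$, and
\[
\alpha_k=\frac{k+1}{2\sqrt2},\qquad\beta_k=L+\frac{\sigma(k+2)^{3/2}}{2^{1/4}\sqrt3\,R},\qquad
N_B=\max\Big\{\sqrt{\frac{4LR^2}{\e}},\ \frac{9\sigma^2R^2}{\e^2}\Big\}.
\]
As before, $\hat x$ is an $\e$-solution if $f(\E\hat x)-f_*\le\e$ and $\|A\E\hat x-b\|\le\e/R$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass} hold, let $\beta_k$ be nondecreasing, and let $L\alpha_k^2\le A_k\beta_{k-1}$ for $k\ge1$. Put $\beta_{-1}=\beta_0$ and
\[
\rho_N=\frac{\beta_NR^2}{A_N},\qquad
\delta_N=\frac1{A_N}\Big(\frac{\alpha_0^2L^2R^2}{2\beta_0}+\sum_{k=0}^N\frac{\alpha_k^2\sigma_k^2}{\beta_{k-1}}\Big).
\]
Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
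f(\E\hat x_N)-f_*\le\delta_N,\qquad
R\,\|A\E\hat x_N-b\|\le\rho_N+\sqrt{\rho_N^2+2\rho_N\delta_N}\le2\rho_N+\delta_N.
\end{equation}
In particular, for every $\e>0$:
\begin{itemize}
\item In Case A, $\hat x_N$ is an $\e$-solution for $N\ge2N_A$. Already for $N\ge N_A$, the objective error is at most $\e$ and the residual is at most $3\e/R$.
\item In Case B, $\hat x_N$ is an $\e$-solution for $N\ge8N_B$. Already for $N\ge N_B$, the objective error is at most $\e$ and the residual is at most $6\e/R$.
\end{itemize}
\end{theorem}

The proof follows the energy
\begin{equation}\label{eq:energy}
\cH_k=A_k\vp(\eta_k)+\frac{\|s_k\|^2}{2\beta_k}.
\end{equation}
Up to noise, $\cH_k+\alpha_kf(x_k)\le\cH_{k-1}$, which controls the objective. The mean of the momentum $s_N$ is $A_N(b-A\E\hat x_N)$, so the second term of~\eqref{eq:energy} controls the residual.

In~\cite{KUGD}, the residual bound $\e/R$ is asserted already at $N_A$ and $N_B$. The argument there minimizes over a ball of radius $2R$ but bounds $\|\lambda\|^2/2$ on it by $R^2/2$. No other argument can recover those constants.

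\begin{proposition}\label{prop:sharp}
Use the coefficients of Case A, or of Case B with $\sigma=0$. For each $N$ there is a one-dimensional problem with $L=R=1$ and an exact oracle such that $|A\hat x_N-b|=(2+o(1))\rho_N$ as $N\to\infty$. If $\e$ is chosen so that $N=N_A$, respectively $N=N_B$, this residual is $(2+o(1))\e$, respectively $(2\sqrt2+o(1))\e$.
\end{proposition}

\section{The Distributed Algorithm and Its Analysis}\label{sec:wb}

Apply Algorithm~\ref{alg} to~\eqref{eq:wb}, with $A=\sqrt W$ and $b=0$. At step $k$ use~\eqref{eq:quant} with batch size $M_k$, take $\tilde x_k=(\tilde p_1,\dots,\tilde p_m)$, and take $g_k$ from Lemma~\ref{lem:var}. The recursions are linear, so they also hold for the images of $\lambda_k,\eta_k,z_k,s_k,g_k$ under $-m\sqrt W$. Node $i$ stores the $i$-th blocks of these images. Its block for $\lambda_k$ is the vector $u_i$ needed in~\eqref{eq:quant}, and its block for $g_k$ is $m\sum_j\bar W_{ij}h_j$. Thus one step requires one exchange of histograms between neighbors. This is the method \textbf{Q-DecPDSAG} of~\cite{KUGD}.

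\begin{theorem}\label{th:inc}
With the coefficients of Case A and $M_k=\lceil(k+2)/\theta\rceil$, the method returns an $\e$-solution of~\eqref{eq:wb} after $N=\lceil16\sqrt{\theta\chi n}/\e\rceil$ iterations. In total it uses $\tO(\chi mn/\e^2)$ samples, $\tO(\chi n(mn+\kappa)/\e^2)$ arithmetic operations, and $\tO(\kappa\min\{\sqrt\chi\,n^{3/2}/\e,\ \chi n/\e^2\})$ bits.
\end{theorem}

\begin{theorem}\label{th:const}
With the coefficients of Case B, a fixed batch size $M_k=M$ and $\sigma^2=4m\lambda_{\max}/M$, the method returns an $\e$-solution of~\eqref{eq:wb} after $N=\tO(\chi n/\e^2)$ iterations. In total it uses $\tO(\chi mn/\e^2)$ samples, $\tO(\chi n(mn+\kappa)/\e^2)$ arithmetic operations, and $\tO(\kappa\chi n/\e^2)$ bits.
\end{theorem}

\begin{remark}\label{rem:chi}
Since $\kappa\ge m$, Theorem~\ref{th:const} implies the operation count $\tO(\chi\kappa n^2/\e^2)$ of \cite[Theorem~3]{KUGD}. The statement of \cite[Theorem~2]{KUGD} has $\sqrt\chi$ in place of $\chi$ in the sample count and in the second term of the bit count. We do not claim those two expressions. Both are derived there from $\sum_kM_k$, which the prescribed batches make of order $N^2$, that is, $\chi n/\e^2$. The appendix of~\cite{KUGD} also obtains $\chi$ for the samples.
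\end{remark}

\section{Discussion and Future Work}\label{sec:disc}

For Algorithm~\ref{alg}, primal recovery needs no analysis separate from that of acceleration: one energy inequality gives both. The argument uses the Euclidean norm and the unconstrained dual variable of~\cite{KUGD}. Like the original theorem, it concerns the mean of the output. Since inequality~\eqref{eq:step} below holds along every sample path, it is natural to ask whether it also shortens the large-deviation analysis of~\cite{PDUG}.

\appendix

\section{Proof of Lemma~\ref{lem:dual}}

(a) For $u\in\R^n$ and $r\in S_1(n)$,
\[
\sum_l r_l\big(u_l-c_l(y)-\gamma\ln r_l\big)=\gamma\ln Z(u,y)-\gamma\sum_lr_l\ln\frac{r_l}{P_l(u,y)}.
\]
The last sum is a relative entropy, so it is nonnegative and vanishes at $r=P(u,y)$. Taking expectations and using~\eqref{eq:W}, we see that $\la u,p\ra-\cW_i(p)$ has maximum $\psi_i(u)$, attained at $p=\E P(u,Y)$. Differentiation under the expectation, which bounded costs permit, shows that this point is $\nabla\psi_i(u)$. It remains to note that
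\[
-\la\lambda,\sqrt W\p\ra-f(\p)=\frac1m\sum_i\big(\la u_i,p_i\ra-\cW_i(p_i)\big).
\]

(b) We have $0\preceq\nabla^2\psi_i=\gamma^{-1}\E[\operatorname{diag}P-PP^T]\preceq\gamma^{-1}I$. Hence $0\preceq\nabla^2\vp\preceq(m/\gamma)W\preceq LI$.

(c) View $u=-m\sqrt W\lambda$ as an $m\times n$ array with rows $u_i$. It ranges over the space $U$ of arrays with zero column sums. Adding $t$ to all entries of $u_i$ adds $t$ to $\psi_i(u_i)$, and the row means of $u\in U$ sum to zero. So subtracting from each row its mean keeps $u$ in $U$ and preserves $\sum_i\psi_i(u_i)$. On arrays with zero row sums this function is coercive, because $\psi_i(u_i)\ge\max_lu_{il}-1$. It therefore has a minimizer $u$ over $U$ whose row and column sums all vanish.

Optimality over $U$ means that all $\nabla\psi_i(u_i)$ equal one vector $p$, that is,
$p_l=e^{u_{il}/\gamma}\,\E_{Y\sim\mu_i}[e^{-c_l(Y)/\gamma}/Z(u_i,Y)]$. Since $|c_l|\le1$, taking logarithms gives
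\[
u_{il}=\gamma\ln p_l-\gamma\ln\E_{Y\sim\mu_i}\big[1/Z(u_i,Y)\big]+v_{il},\qquad|v_{il}|\le1.
\]
The first term depends only on $l$ and the second only on $i$, so both are orthogonal to $u$. Thus $\|u\|^2=\la u,v\ra\le\sqrt{mn}\,\|u\|$. The least-norm solution of $-m\sqrt W\lambda^*=u$ minimizes $\vp$ and satisfies $\|\lambda^*\|^2\le mn/(m^2\lambda_{\min}^+)\le R^2$. \qed

\section{Proof of Lemma~\ref{lem:var}}

Put $p_i=\nabla\psi_i(u_i)$. Then $\E[h_i\mid\tilde p_i]=\tilde p_i$ and $\E\tilde p_i=p_i$, so $\E g=-\sqrt W\p=\nabla\vp(\lambda)$. An average of $M$ independent vectors of norm at most one has variance at most $1/M$. Using this for $h_i$ given $\tilde p_i$, and then for $\tilde p_i$, we get
\[
\E\|h_i-p_i\|^2=\E\|h_i-\tilde p_i\|^2+\E\|\tilde p_i-p_i\|^2\le2/M.
\]
Now sum over $i$ and use $\|\sqrt W\|^2=\lambda_{\max}$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

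The affine function $\cL(x_k,\cdot)$ lies below $\vp$ and touches it at $\lambda_k$. Hence
\[
v_k:=\nabla\vp(\lambda_k)=b-Ax_k.
\]
All expectations below are finite: the dual iterates are square integrable by induction, $\vp$ grows at most quadratically, and $f(x_k)=\la\lambda_k,v_k\ra-\vp(\lambda_k)$.

\paragraph{One step.} Let $k\ge1$ and $w_k=\alpha_k^2/\beta_{k-1}$. Then
\begin{align*}
A_k\vp(\eta_k)&\le A_k\vp(\lambda_k)-w_k\la v_k,g_k\ra+\tfrac12w_k\|g_k\|^2,\\
A_k\vp(\lambda_k)&\le A_{k-1}\vp(\eta_{k-1})+\alpha_k\la z_{k-1},v_k\ra-\alpha_kf(x_k),\\
\frac{\|s_k\|^2}{2\beta_k}&\le\frac{\|s_{k-1}\|^2}{2\beta_{k-1}}-\alpha_k\la z_{k-1},g_k\ra+\tfrac12w_k\|g_k\|^2.
\end{align*}
The first line is $L$-smoothness along the step $\eta_k-\lambda_k=-w_kg_k/A_k$, together with $Lw_k\le A_k$. The second follows from $A_k\cL(x_k,\lambda_k)=A_{k-1}\cL(x_k,\eta_{k-1})+\alpha_k\cL(x_k,z_{k-1})$ and $\cL(x_k,\eta_{k-1})\le\vp(\eta_{k-1})$. The third uses $\beta_k\ge\beta_{k-1}$ and expands $\|s_{k-1}+\alpha_kg_k\|^2$. Their sum is
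\begin{equation}\label{eq:step}
\cH_k+\alpha_kf(x_k)\le\cH_{k-1}+\la w_kg_k-\alpha_kz_{k-1},\,g_k-v_k\ra.
\end{equation}
Since $z_{k-1}$ and $v_k$ are determined by the earlier calls, the last term has conditional mean $w_k\E_k\|g_k-v_k\|^2\le w_k\sigma_k^2$.

\paragraph{Summation.} At $k=0$ we have $\vp(0)=-f(x_0)$, so $\cH_0+\alpha_0f(x_0)=\alpha_0^2\|g_0\|^2/(2\beta_0)$. Also $\E\|g_0\|^2\le L^2R^2+\sigma_0^2$, because $\nabla\vp(\lambda^*)=0$. Summing~\eqref{eq:step} therefore gives
\[
\E\cH_N+\sum_{k=0}^N\alpha_k\E f(x_k)\le A_N\delta_N.
\]
Let $\bar x=\E\hat x_N=A_N^{-1}\sum_k\alpha_k\E x_k\in Q$ and $t=R\|A\bar x-b\|$. Then $\E s_N=\sum_k\alpha_k\E v_k=A_N(b-A\bar x)$. Apply Jensen's inequality to $f$ and to $\|\cdot\|^2$, use $\vp(\eta_N)\ge\vp(\lambda^*)$, and divide by $A_N$:
\begin{equation}\label{eq:gap}
f(\bar x)+\vp(\lambda^*)+\frac{t^2}{2\rho_N}\le\delta_N.
\end{equation}
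By definition, $\vp(\lambda^*)\ge\cL(x,\lambda^*)$ for every $x\in Q$. Feasible points $x$ give $\vp(\lambda^*)\ge-f_*$, and so $f(\bar x)-f_*\le\delta_N$. The point $x=\bar x$ gives $f(\bar x)+\vp(\lambda^*)\ge-t$, and so $t^2\le2\rho_N(t+\delta_N)$. Solving for $t$ proves~\eqref{eq:main}.

\medskip
It remains to substitute the coefficients. In both cases $\alpha_k^2\le A_k$ and $L\le\beta_{k-1}\le\beta_k$, so~\eqref{eq:main} applies. In both cases also $\alpha_0^2L^2R^2/(2\beta_0)\le LR^2/16$.

\paragraph{Case A.} Here $A_N\ge N^2/4$ and $\alpha_k^2\sigma_k^2/\beta_{k-1}\le\e\alpha_k/2$. Hence
\[
\rho_N\le\frac{8LR^2}{N^2},\qquad\delta_N\le\frac{LR^2}{4N^2}+\frac\e2.
\]
For $N\ge N_A$ both are at most $\e$, and $t\le3\e$. For $N\ge2N_A$ we have $\rho_N\le\e/4$, and $t\le\e/4+\sqrt{\e^2/16+\e^2/2}=\e$.

\paragraph{Case B.} Put $a=2^{1/4}\sqrt3\in(2,2.1)$. Here $A_N=(N+1)(N+2)/(4\sqrt2)$, and $\alpha_k^2\sigma^2/\beta_{k-1}\le a\sigma R\sqrt{N+1}/8$ for $0\le k\le N$. Both $\sqrt{N+2}/(N+1)$ and $\sqrt{N+1}/(N+2)$ are at most $1/\sqrt N$. Hence
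\[
\rho_N\le\frac{6LR^2}{N^2}+\frac{3\sigma R}{\sqrt N},\qquad
\delta_N\le\frac{LR^2}{2N^2}+\frac{3\sigma R}{2\sqrt N}.
\]
If $N\ge\nu N_B$ with $\nu\ge1$, then $LR^2/N^2\le\e/(4\nu^2)$ and $\sigma R/\sqrt N\le\e/(3\sqrt\nu)$. So $\delta_N\le5\e/8$ and
\[
t\le2\rho_N+\delta_N\le\Big(\frac{25}{8\nu^2}+\frac5{2\sqrt\nu}\Big)\e.
\]
This is less than $6\e$ for $\nu=1$ and less than $\e$ for $\nu=8$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

Here $\beta_k$ is a constant $\beta$, equal to $2$ in Case A and $1$ in Case B. Take
\[
d=\frac{2\beta}{A_N+\alpha_N+2\beta},\qquad Q=[-d,d],\qquad f(x)=\frac{x^2}2-x,\qquad A=1,\qquad b=0.
\]
The maximizer of $\cL(\cdot,\lambda)$ is the projection of $1-\lambda$ onto $Q$, and it equals $-\vp'(\lambda)$. Thus $L=1$ and $\lambda^*=1$, and the maximizer is $d$ whenever $\lambda\le1-d$. In particular $x_0=d$.

Suppose $x_0=\dots=x_{k-1}=d$ for some $1\le k\le N$. Then $z_j=dA_j/\beta$ for $j<k$, and $A_j\eta_j=A_{j-1}\eta_{j-1}+d\alpha_jA_j/\beta$ for $1\le j<k$. Since $\alpha_j$ is increasing,
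\[
\lambda_k\le\frac d{\beta A_k}\sum_{j=0}^k\alpha_jA_j
=\frac d{2\beta A_k}\Big(A_k^2+\sum_{j=0}^k\alpha_j^2\Big)
\le\frac{d(A_N+\alpha_N)}{2\beta}=1-d.
\]
So $x_k=d$. By induction $\hat x_N=d=(2+o(1))\beta/A_N=(2+o(1))\rho_N$. In Case A, $\rho_N\sim8/N^2$, and $N=N_A$ means $\e=8/N^2$. In Case B, $\rho_N\sim4\sqrt2/N^2$, and $N=N_B$ means $\e=4/N^2$. \qed

\section{Proof of Theorem~\ref{th:inc}}\label{app:inc}

By Lemmas~\ref{lem:dual} and~\ref{lem:var}, Assumptions~\ref{ass} hold with the constants~\eqref{eq:LR} and $\sigma_k^2=2m\lambda_{\max}/M_k$. The chosen batches give
\[
\sigma_k^2\le\frac{2\theta m\lambda_{\max}}{k+2}\le\frac{8\theta m\lambda_{\max}}{k+2}=\frac{\e L\alpha_k}{A_k},
\]
so we are in Case A. Since $LR^2=8\theta\chi n/\e$, we have $2N_A=16\sqrt{\theta\chi n}/\e$, and Theorem~\ref{th:main} gives an $\e$-solution.

Drawing a sample or a uniform random number, and evaluating a cost or an exponential, count as one operation each. In round $k$, a node spends $O(nM_k)$ operations on~\eqref{eq:quant} and on its vector updates. A histogram has at most $\min\{n,M_k\}$ nonzero entries. It is sent as that many pairs of an index and an integer count, and added to a sum in $O(M_k)$ operations. With $S=\sum_{k=0}^NM_k$, the network therefore uses
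\begin{equation}\label{eq:cost}
mS\ \text{samples},\qquad O\big((mn+\kappa)S\big)\ \text{operations},\qquad\tO\big(\kappa\min\{nN,S\}\big)\ \text{bits}.
\end{equation}
Here $S=O(N+N^2/\theta)=\tO(\chi n/\e^2)$, which gives the stated bounds. \qed

\section{Proof of Theorem~\ref{th:const}}

By Lemmas~\ref{lem:dual} and~\ref{lem:var}, we are in Case B, with $LR^2=8\theta\chi n/\e$ and $\sigma^2R^2=8\chi n/M$. Thus
\[
N_B=\max\Big\{\frac{\sqrt{32\theta\chi n}}{\e},\ \frac{72\chi n}{M\e^2}\Big\}.
\]
Theorem~\ref{th:main} gives an $\e$-solution for $N=\lceil8N_B\rceil=\tO(\chi n/\e^2)$. The remaining bounds follow from~\eqref{eq:cost} with $S=M(N+1)=\tO(\chi n/\e^2)$. \qed

\end{document}
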